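# A Sharp Threshold for the Cost of Informing Decision-Makers in Multi-Agent Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful information can lower the welfare of a multi-agent system, even when every agent pursues the system objective. We determine how much of this loss is unavoidable when welfare is monotone submodular, signals are public, and decisions depend on beliefs only through the expected welfare function. The answer is the constant
$$\beta^\star=\min_{0\le\theta\le1}(2-\theta)^{-\theta}\approx0.815 .$$
For every $\varepsilon>0$, we give a utility design that idles a random subset of agents and keeps every pure equilibrium within a constant factor of optimal. This factor is small and depends on $\varepsilon$. Information never harms the design's best equilibrium, and its worst equilibrium retains a fraction $\beta^\star-\varepsilon$ of its uninformed welfare. No local utility design with a constant price-of-anarchy can guarantee a fraction above $\beta^\star$. Neither can any randomized constant-factor algorithm that makes polynomially many welfare evaluations. If such an algorithm is also asymptotically optimal on nearly additive problems, the threshold drops to $1-1/e$.

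## I. Introduction

An optimizer never loses in expectation by learning more about its environment [1]. Large systems, however, rely on local rules and approximation algorithms, which need not share this property. An operator who improves the information available to such a system would like to know whether performance can fall, and whether a better design could prevent the fall.

Ferguson, Paccagnan, and Marden [2] studied this issue in maximum coverage games with random resource values. They introduced the *value-of-informing*, the ratio of expected welfare with a public signal to expected welfare without it. Under marginal contribution utilities, the ratio is at least $1$ for the best equilibrium but can approach $1/2$ for the worst. Under Gairing's rule [3], both ratios can approach $1-1/e$. Their guarantees for other utility rules come from the price-of-anarchy and price-of-stability [4]. These results leave open whether the harm is caused by the particular rules or by local, tractable decision-making itself.

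We settle this question for monotone submodular welfare, assuming that decisions depend on beliefs only through expected welfare. Among designs with a constant approximation guarantee, *information must sometimes hurt, and the best achievable value-of-informing is*
$$\beta^\star:=\min_{0\le\theta\le1}(2-\theta)^{-\theta}\approx0.815. \tag{1}$$
Marginal contribution utilities, combined with random activation of the agents, approach this value. The matching limit holds for all local utility designs, with no computational restriction. It also holds for all algorithms that make polynomially many welfare evaluations, including centralized ones.

Harm from information is known in routing [5], and the design of public signals is the subject of Bayesian persuasion [6]. The closest technical work comes from mechanism design. An algorithm is *$\beta$-approximately maximal-in-distributional-range* (MIDR) if it optimizes within a factor $\beta$ over a fixed set of lotteries. Such an algorithm has value-of-informing at least $\beta$. Dughmi, Roughgarden, and Yan [7] obtained MIDR algorithms for coverage functions. Dughmi and Vondrák [8, Theorem 4.2] proved that, for some unspecified $\varepsilon>0$, every $(1-\varepsilon)$-approximately MIDR algorithm for submodular maximization with polynomially many evaluations has a polynomially small approximation ratio. Our impossibility result needs no range assumption, and our two bounds show that the critical $\varepsilon$ in their theorem is exactly $1-\beta^\star$.

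We borrow the idea of amplifying a gap along nested hidden sets from [8], and the hiding technique from [9], [10]. Local search on an objective averaged over random subsets is due to Filmus and Ward [11]. The new ingredients are a scale-invariant extremal function, an activation distribution that matches it, and a way to express each hiding step as the revelation of a state.

Two restrictions should be kept in mind. Our design gives up much efficiency in return for its protection, and Section III-D shows that some such sacrifice is necessary. Also, our impossibility results use submodular functions that are not coverage functions.

## II. Problem Formulation

### A. Submodular Allocation Problem

Let $N=\{1,\dots,n\}$ be the agents and $E$ a finite set of actions. Agent $i$ has a nonempty action set $\mathcal A_i\subseteq E$, and we write $G=(N,E,(\mathcal A_i)_{i\in N})$. Agents may be left idle, so an *allocation* is a set $\{a_i:i\in J\}$ with $J\subseteq N$ and $a_i\in\mathcal A_i$.

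A *welfare function* is a map $W:2^E\to\mathbb R_{\ge0}$ with $W(\emptyset)=0$ whose marginal values
$$W(b\mid S):=W(S\cup\{b\})-W(S)$$
are nonnegative and nonincreasing in $S$. Let $\mathrm{OPT}(W)$ be the largest welfare of an allocation. In maximum coverage, actions are sets of resources and $W(S)$ is the total value of the resources covered by $S$.

### B. Distributed Decision Making

We consider two ways of making decisions.

A *local design* assigns to each joint action $a=(a_1,\dots,a_n)$ a utility for each agent and a lottery over subsets of $\{a_1,\dots,a_n\}$. The subset drawn is the allocation carried out. The utilities and the lottery may depend on $W$ in any way, but only through its values on subsets of $\{a_1,\dots,a_n\}$. We require a pure Nash equilibrium to exist for every $W$, and write $w^+(W)$ and $w^-(W)$ for the expected welfare of the best and worst one. On coverage problems, the utility rules of [2] are local by inclusion–exclusion.

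An *algorithm* knows $G$, evaluates $W$ on adaptively chosen subsets of $E$, and outputs an allocation. It may randomize, and it may evaluate sets that are not allocations. We write $w(W)$ for the expected welfare of its output.

An algorithm has *efficiency* $\alpha$ if $w(W)\ge\alpha\,\mathrm{OPT}(W)$ for all $W$. For a local design we use $w^-$ in place of $w$, so efficiency is a bound on the price-of-anarchy.

### C. Uncertainty and Information Signaling

A state $\omega$, drawn from a prior with finite support, determines a welfare function $W_\omega$. A signaling policy $\Pi$ is a partition of the states, and the cell $\pi$ containing $\omega$ is announced publicly. Decisions are then made for the welfare function $W_\pi=\mathbb E[W_\omega\mid\pi]$. For utilities linear in $W$, this is Bayes–Nash behavior [2, Lemma 1].

With $\overline W=\mathbb E[W_\omega]$, define
$$V(\Pi)=\sum_{\pi\in\Pi}\Pr(\pi)\,w(W_\pi),\qquad \mathrm{VoI}=\frac{V(\Pi)}{w(\overline W)}.$$
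Replacing $w$ by $w^\pm$ defines $\mathrm{VoI}^\pm$. Inequalities on these ratios are read with the denominator cleared.

The decision-makers thus see their belief only through $W_\pi$. In particular, they do not inspect individual states or carry over an allocation computed under an earlier belief.

## III. Main Results

Section III-A gives a design that approaches $\beta^\star$. Sections III-B and III-C show that neither algorithms nor local designs can do better. Section III-D examines the trade-off with efficiency.

Throughout, $\lambda^\star=1/\beta^\star<2$. The function $\theta\ln(2-\theta)$ is strictly concave on $[0,1]$, and its derivative changes sign between $1/2$ and $2/3$. Hence the minimizer in (1) lies in $(1/2,2/3)$.

### A. Random Activation

Fix $T\ge2$. For $t\in[0,T]$, let
$$p(t)=e^{-t^2/(2T)},\qquad s(t)=\frac{e^{t-T}}{T},\qquad I=\int_0^Tp(t)\,dt\ \ge\sqrt{T/e}.$$
After the agents choose $a$, a common $t$ is drawn with density $p/I$. Each agent is then activated independently with probability $1-e^{-s(t)}$, and the others stay idle.

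Let $\Phi(a;W)$ be the resulting expected welfare. In the *random activation design*, each agent maximizes $\Phi$, or equivalently its marginal contribution to $\Phi$. This design is local.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $T$ and $\alpha>0$, depending only on $\varepsilon$, such that the following hold for every $G$, prior, and signaling policy.*

*(a) The random activation design has efficiency $\alpha$ and satisfies*
$$\mathrm{VoI}^+\ge1,\qquad \mathrm{VoI}^-\ge\beta^\star-\varepsilon .$$

*(b) An algorithm whose number of evaluations is polynomial in $n$ and $|E|$ has efficiency $\alpha$ and satisfies $\mathrm{VoI}\ge\beta^\star-\varepsilon$.*

For small $\varepsilon$, part (a) keeps the optimistic guarantee of marginal contribution while exceeding the pessimistic guarantee of Gairing's rule. The proof rests on a comparison between local and global maxima of $\Phi$.

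**Lemma 1.** *There is an absolute constant $C$ such that, for all joint actions $a,a'$ and all $\xi\ge0$,*
$$\sum_i\big[\Phi(a_i',a_{-i})-\Phi(a)\big]\le\xi\quad\Longrightarrow\quad\Phi(a)+\xi\ge\big(\beta^\star-C/\sqrt T\big)\,\Phi(a').$$

*Proof.* Form a random set $R$ by including each $a_i$ with probability $1-e^{-u}$ and each $a_i'$ with probability $1-e^{-v}$, making all $2n$ choices independently. Let $H(u,v)=\mathbb E\,W(R)$. Then
$$\partial_1H=\sum_i\mathbb E\,W(a_i\mid R),\qquad \partial_2H=\sum_i\mathbb E\,W(a_i'\mid R).$$
Both derivatives are nonnegative and nonincreasing in both variables.

Put $g(u)=H(u,0)$ and $z(u)=\partial_2H(u,0)$. Write $s=s(t)$, $\theta=t/T$, and $\kappa=2-\theta$, and let $\langle\cdot\rangle$ denote averaging over $t$ with density $p/I$. Note that $s'=s$ and $p'=-\theta p$. Define
$$X=\Phi(a)=\langle g(s)\rangle,\qquad Y=\Phi(a')=\langle H(0,s)\rangle .$$

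*Unilateral deviations.* Given $t$, let $R_{-i}$ be the set of actions in $a$ of the active agents other than $i$. Then
$$g'(s)=e^{-s}\sum_i\mathbb E\,W(a_i\mid R_{-i}),\qquad z(s)\le\sum_i\mathbb E\,W(a_i'\mid R_{-i}).$$
The hypothesis therefore gives $\langle(1-e^{-s})z(s)\rangle\le\langle(e^s-1)g'(s)\rangle+\xi$. Since $s\le1/T$, it follows that
$$\langle sz(s)\rangle\le e^{2/T}\big(\langle sg'(s)\rangle+\xi\big).$$

Integration by parts gives
$$\langle sg'(s)\rangle\le\langle\theta g(s)\rangle+g(s(T))\,p(T)/I .$$
To bound the last term, use the concavity of $g$ and $g(0)=0$:
$$g(s(t))\,p(t)\ge e^{t-T}g(s(T))\,p(t)=g(s(T))\,p(T)\,p(T-t).$$
Integrating over $t$ shows that $g(s(T))p(T)\le X$. Consequently,
$$\langle sz(s)\rangle\le e^{2/T}\big(\langle\theta g(s)\rangle+X/I+\xi\big). \tag{2}$$

*Comparison with $a'$.* Let $h(t)=H(\kappa s,s)$. Evaluating derivatives at $(\kappa s,s)$, we have
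$$h'=(\kappa-1/T)s\,\partial_1H+s\,\partial_2H\le\kappa s\,\partial_1H+sz(\kappa s).$$
Concavity in the first variable now gives
$$H(0,s)\le h-\kappa s\,\partial_1H\le h-h'+sz(\kappa s).$$
Integration by parts yields $\langle h-h'\rangle\le\langle(1-\theta)h\rangle+h(0)/I$. Moreover,
$$h\le g(\kappa s)+sz(\kappa s),\qquad h(0)\le2g(s(0))+H(0,s(0))\le2X+Y .$$
Using $(1-\theta)+1=\kappa$, we obtain
$$Y\le\frac{2X+Y}{I}+\big\langle(1-\theta)g(\kappa s)+\kappa s\,z(\kappa s)\big\rangle. \tag{3}$$

*Change of scale.* Substitute $\tau=t+\ln\kappa$, so that $\kappa s(t)=s(\tau)$. This maps $[0,T]$ onto $[\ln2,T]$, with $d\tau/dt\ge1-1/T$. Also,
$$1-\frac tT\le1-\frac\tau T+\frac1T,\qquad \frac{p(t)}{p(\tau)}=\kappa^\theta e^{(\ln\kappa)^2/(2T)}\le\lambda^\star e^{1/T}.$$
All integrands are nonnegative, so the average in (3) is at most
$$\lambda^\star\big(1+O(1/T)\big)\,\big\langle(1-\theta+1/T)g(s)+sz(s)\big\rangle .$$
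Applying (2) gives $(1-1/I)\,Y\le\big(\lambda^\star+O(T^{-1/2})\big)(X+\xi)$, which proves the claim. ∎

*Proof of Theorem 1.* Choose $T$ with $C/\sqrt T\le\varepsilon/2$. Let $\Phi^\star(W)=\max_a\Phi(a;W)$ and $\bar s=\langle1-e^{-s}\rangle>0$.

By submodularity, activating each agent with a given probability retains at least that fraction of the welfare in expectation. Hence $\Phi^\star\ge\bar s\,\mathrm{OPT}$. Also, $\Phi^\star$ is a maximum of linear functions of $W$, so
$$\sum_\pi\Pr(\pi)\,\Phi^\star(W_\pi)\ge\Phi^\star(\overline W). \tag{4}$$

Maximizers of $\Phi$ are equilibria, so $w^+=\Phi^\star$. Lemma 1 with $\xi=0$ gives $(\beta^\star-\varepsilon)\Phi^\star\le w^-\le\Phi^\star$. Together with (4), this proves (a) with $\alpha=(\beta^\star-\varepsilon)\bar s$.

For (b), let $\ell$ be the largest welfare of a single available action. We may assume $\ell>0$. Every allocation has welfare at most $n\ell$, and $\Phi^\star\ge\bar s\ell$. Set $\zeta=\varepsilon\bar s\ell/(12n)$.

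The algorithm repeatedly estimates the gain from every unilateral deviation by sampling, and makes a deviation whose estimate exceeds $2\zeta$. It stops when there is none, or after $\lceil n\ell/\zeta\rceil$ moves, and then applies random activation. By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\zeta$ with probability at least $1-\varepsilon/4$.

On that event, each move raises $\Phi$ by more than $\zeta$. The process therefore ends at a joint action from which no deviation gains more than $3\zeta$. Lemma 1 applies with $\xi=3n\zeta\le\varepsilon\Phi^\star/4$, and gives $(\beta^\star-\varepsilon)\Phi^\star\le w\le\Phi^\star$. Inequality (4) completes the proof. ∎

The last bound also shows that this algorithm is $(\beta^\star-\varepsilon)$-approximately MIDR, with the mixtures of activation lotteries as its range.

### B. A Limit for All Algorithms

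Let $G_n$ have $n$ agents, $|E|=n^{16}$, and $\mathcal A_i=E$ for all $i$. Its allocations are the sets of size at most $n$.

**Theorem 2.** *For every $\beta>\beta^\star$ there is $\gamma>0$ such that the following holds for all large $n$. Consider any algorithm for $G_n$ with efficiency $n^{-\gamma}$ that makes at most $\exp(n^{1/5})$ evaluations.*

*(a) For some prior with at most $n^{12}+1$ states, full revelation gives $\mathrm{VoI}<\beta$.*

*(b) There is a prior, chosen independently of the algorithm, under which $V(\Pi')<\beta V(\Pi)$ for some policy $\Pi$ and some refinement $\Pi'$ of $\Pi$.*

Raising the target just above $\beta^\star$ thus reduces the attainable efficiency from a constant to an inverse polynomial. Part (b) shows that tailoring the algorithm to the prior cannot prevent losses from more detailed signals.

The construction disguises a valuable set of actions with decoys that vary from state to state. Before the state is known, the decoys average out. Once it is revealed, one group of decoys becomes indistinguishable from the valuable set.

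An algorithm could protect its ratio by performing poorly when uninformed. We prevent this by making each informed problem look like the next uninformed problem in a chain, so that the required sacrifice compounds.

For the rest of the paper, $\theta$ is the minimizer in (1) and $\kappa=2-\theta$. Below, $x$ counts decoys and $y$ counts valuable actions.

**Lemma 2.** *There are $\lambda\in(1,\lambda^\star]$ arbitrarily close to $\lambda^\star$ for which the following holds. For some $\eta\in(0,1]$, there is a continuous function $\varphi$ on $\mathbb R_{\ge0}^2$ with*
$$\varphi(x,y)=(x+y)^\theta\ \text{ for }y\le\eta x,\qquad \varphi(0,y)=\lambda y^\theta .$$
*Away from the origin, $\varphi$ is continuously differentiable, and its partial derivatives are nonnegative and nonincreasing in both variables.*

*Proof.* Put $M=\max(x,\kappa y)$ and $m=\min(x,\kappa y)$, and define
$$\varphi_0(x,y)=M^\theta+\frac\theta\kappa\,mM^{\theta-1},\qquad \varphi_0(0,0)=0 .$$
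The first derivatives of this expression are
$$\partial_M=\theta M^{\theta-1}\Big(1-\frac{(1-\theta)m}{\kappa M}\Big),\qquad \partial_m=\frac\theta\kappa M^{\theta-1}.$$
They are positive, and they agree when $m=M$ because $\kappa-(1-\theta)=1$. So $\varphi_0$ is continuously differentiable away from the origin. The second derivatives are nonpositive:
$$\partial_{MM}=-\theta(1-\theta)M^{\theta-3}(M-m),\qquad \partial_{Mm}=-\frac{\theta(1-\theta)}{\kappa}M^{\theta-2},\qquad \partial_{mm}=0 .$$
Since $M\ge(x+y)/2$, the derivatives of order $k\in\{1,2\}$ are $O((x+y)^{\theta-k})$. Finally, $\varphi_0(0,y)=\lambda^\star y^\theta$, and at $y=0$ both partial derivatives of $\varphi_0$ equal $\theta x^{\theta-1}$.

Now define
$$\varphi_1(x,y)=\begin{cases}(x+y)^\theta,&y\le\eta x,\\ \varphi_0\big((1+\eta)x,\;y-\eta x\big),&y\ge\eta x.\end{cases}$$
The values and gradients of the two pieces agree on $y=\eta x$. The linear substitution preserves $x+y$ and differs from the identity by $O(\eta)$. Hence, for an absolute constant $C_0$, the first derivatives of $\varphi_1$ are at least $-C_0\eta(x+y)^{\theta-1}$. On each of the three cones where $\varphi_1$ is smooth, its second derivatives are at most $C_0\eta(x+y)^{\theta-2}$.

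With $C_1=C_0/(\theta(1-\theta))$, the function
$$\varphi=\frac{\varphi_1+C_1\eta\,(x+y)^\theta}{1+C_1\eta}$$
therefore has the required derivatives. It has $\lambda=(\lambda^\star+C_1\eta)/(1+C_1\eta)$, which tends to $\lambda^\star$ as $\eta\to0$. ∎

Call a function on $\mathbb Z_{\ge0}^2$ *diminishing* if it vanishes at the origin and its unit increments $\Delta_1,\Delta_2$ are nonnegative and nonincreasing in both variables. If $F$ is diminishing and $Z,B\subseteq E$ are disjoint, then $S\mapsto F(|S\cap Z|,|S\cap B|)$ is a welfare function.

Set $d=\lceil n^{1/4}\rceil$, and write $x_+=\max(x,0)$. The next lemma makes the first $d$ valuable actions behave exactly like decoys.

**Lemma 3.** *Let $\varphi$ be diminishing with increments at most $c$. Suppose $\Delta_2\varphi(x,0)\le\Delta_1\varphi(x-1,0)$ for all $x\ge1$. Then*
$$F(x,y)=c\min(x+y,d)+\varphi\big((x+\min(y,d)-d)_+,\,(y-d)_+\big) \tag{5}$$
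*is diminishing with increments at most $c$, and $F(x,y)=F(x+y,0)$ whenever $y\le d$.*

*Proof.* There are three regions.

- If $x+y<d$, both increments of $F$ equal $c$.
- If $x+y\ge d$ and $y<d$, both equal $\Delta_1\varphi(x+y-d,0)$.
- If $y\ge d$, they equal the increments of $\varphi$ at $(x,y-d)$.

Increasing $x$ or $y$ can only move a point down this list. The increments are nonincreasing within each region, and they cannot rise on leaving the first. The passage from the second region to the third goes from $(x,d-1)$ to $(x,d)$ with $x\ge1$. There $\Delta_1F$ does not rise because $\varphi$ is diminishing, and $\Delta_2F$ does not rise by hypothesis. The last claim is immediate from (5). ∎

We next express the introduction of decoys as an exact decomposition into states. Set $q=n^3$ and $K=n^{12}$, and define
$$\chi(S)=\Big(1-\frac{|S|}{q}\Big)_+,\qquad \psi(k)=1-\Big(1-\frac{k}{2q}\Big)_+^2 .$$
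For any set function $f$, let
$$\widehat f(S)=n^2\big(1-\chi(S)\big)+\psi(|S|)+\chi(S)f(S).$$
This affine transformation makes evaluations of sets of size at least $q$ uninformative. It changes little on allocations: if $|S|\le n$ and $f(S)\ge0$, then
$$(1-n^{-2})f(S)\le\widehat f(S)\le2+f(S). \tag{6}$$

**Lemma 4.** *Let $\sigma\in(0,1)$ and $n\ge8/\sigma$. Let $F$ be diminishing with $F(x,y)\le n^2$ for $x+y<q$, and let $u\le n^2$ be a welfare function. For disjoint sets $B,Z_1,\dots,Z_K\subseteq E$, put*
$$f_k(S)=F(|S\cap Z_k|,|S\cap B|),\qquad f(S)=(1-\sigma)F(0,|S\cap B|)+\sigma u(S).$$
*Then $\widehat f_1,\dots,\widehat f_K$ are welfare functions. Moreover, there is a welfare function $W_0$ with $\mathrm{OPT}(W_0)\le2+\mathrm{OPT}(u)$ such that*
$$\widehat f=\sigma W_0+\frac{1-\sigma}{K}\sum_{k=1}^K\widehat f_k. \tag{7}$$

*Proof.* We first prove a general claim. Let $h$ be a welfare function and $\delta$ a set function with $\delta(\emptyset)=0$. Suppose that $h\le n^2$ and $|\delta|\le1/(8q^2)$ on sets of size less than $q$. Then the transform of $h+\delta$ is a welfare function.

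Indeed, this transform is the sum of
$$n^2-\chi\cdot\big(n^2-\min(h,n^2)\big)\qquad\text{and}\qquad\psi(|S|)+\chi\delta ,$$
both of which vanish at $\emptyset$.

In the first function, the two factors are nonnegative, nonincreasing, and supermodular. Their product has the same properties. To see this, write its decrease upon adding $b$ to $S$ as the decrease of the first factor times the second factor at $S$, plus the first factor at $S\cup\{b\}$ times the decrease of the second. All four quantities are nonnegative and nonincreasing in $S$.

For the second function, suppose $|S|<q$. The first difference of $\psi$ at $|S|$ is at least $1/(2q)$, and its second difference is $-1/(2q^2)$. Adding $\chi\delta$ changes these by at most $1/(4q^2)$ and $1/(2q^2)$, respectively, so their signs are preserved. If $|S|\ge q$, then $\chi\delta$ vanishes on $S$ and all its supersets. This proves the claim.

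Taking $h=f_k$ and $\delta=0$ shows that $\widehat f_k$ is a welfare function. Next take $h=u$ and
$$\delta(S)=\frac{1-\sigma}{\sigma}\Big(F(0,|S\cap B|)-\frac1K\sum_kf_k(S)\Big)\le0 .$$
A set of size less than $q$ meets fewer than $q$ of the sets $Z_k$. On such a set,
$$|\delta|\le \frac{n^2q}{\sigma K}\le\frac1{8q^2}.$$
Let $W_0$ be the transform of $u+\delta$. Equation (7) holds because the transformation is affine. The bound on $\mathrm{OPT}(W_0)$ follows from $\delta\le0$ and (6). ∎

We read (7) as a prior on $K+1$ states whose mean is $\widehat f$. We also use the following standard bound [12]. If $B$ is a uniformly random subset of $B'$ of size $|B'|/\rho$, then every fixed $S$ satisfies
$$\mathbb E\,e^{|S\cap B|}\le\Big(1+\frac{e-1}{\rho}\Big)^{|S\cap B'|}\le e^{2|S\cap B'|/\rho}. \tag{8}$$

*Proof of Theorem 2.* We may assume $\beta\le1$. Choose $\lambda,\eta,\varphi$ from Lemma 2 and a constant $\sigma\in(0,1)$ such that
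$$\Lambda:=\beta(1-\sigma)\lambda>1 .$$
On integer points, $\varphi$ is diminishing, with increments at most $\lambda<2$. For $x\ge1$,
$$\Delta_2\varphi(x,0)\le\theta x^{\theta-1}\le\Delta_1\varphi(x-1,0).$$
Define $F$ by (5) with $c=2$, and let $\Gamma(k)=2\min(k,d)+(k-d)_+^\theta$. Then
$$F(x,y)=\Gamma(x+y)\qquad\text{whenever }y\le d+\eta x, \tag{9}$$
$$F(0,y)+2(\lambda-1)\min(y,d)=\lambda\Gamma(y). \tag{10}$$
For $x+y<q$ and large $n$, we have $F(x,y)\le2d+3q^\theta\le n^2$, since $\theta<2/3$.

*The chain of problems.* Fix an integer $\rho\ge\max(10,4/\eta)$, and let $L=\lfloor\log_\rho n\rfloor$. For $0\le j\le L$, set
$$m_j=n\rho^j\le n^2,\qquad c_j=\big((1-\sigma)\lambda\big)^{-j}\le1 .$$
For $|B|=m_j$, let $P_{j,B}$ be the transform of $S\mapsto c_j\Gamma(|S\cap B|)$. It is a welfare function by the claim in the proof of Lemma 4. Let $w_j$ be the average of $w(P_{j,B})$ over all such $B$.

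For $j<L$, draw disjoint sets $B,Z_1,\dots,Z_K$ uniformly at random, with $|B|=m_j$ and $|B\cup Z_k|=m_{j+1}$. They fit in $E$ because $Km_{j+1}\le n^{14}$. Apply Lemma 4 to $c_{j+1}F$ and
$$u(S)=\frac{1-\sigma}{\sigma}\,c_{j+1}\cdot2(\lambda-1)\min(|S\cap B|,d)\le\frac{2d}{\sigma}.$$
By (10), the resulting prior has mean exactly $P_{j,B}$. Let $w_j'$ be the algorithm's expected welfare under full revelation, averaged over the random sets.

*The valuable set is hidden after revelation.* Fix $k\ge1$ and condition on $B'=B\cup Z_k$. The set $B'$ is uniform among sets of size $m_{j+1}$, and given $B'$, the set $B$ is a uniform subset of size $|B'|/\rho$.

By (9), $\widehat f_k(S)=P_{j+1,B'}(S)$ unless $|S\cap B|>d+\eta|S\cap Z_k|$. That event implies
$$|S\cap B|>\frac{d+\eta|S\cap B'|}{2}.$$
By (8) and Markov's inequality, it has probability at most $e^{-d/2}$ for each fixed $S$.

Fix the algorithm's random bits and run it on $P_{j+1,B'}$. Its evaluated sets and its output do not depend on $B$. The two functions agree on all of these sets except with probability at most $(\exp(n^{1/5})+1)e^{-d/2}$. When they agree, the run on $\widehat f_k$ is identical and has the same welfare. Otherwise, its welfare is at most $2+2n$. Thus, for large $n$,
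$$\mathbb E\,w(\widehat f_k)\le w_{j+1}+1. \tag{11}$$
Including the state $W_0$ gives
$$w_j'\le w_{j+1}+2d+2. \tag{12}$$

*Consequence of a good value-of-informing.* If (a) fails, averaging over our priors gives $\beta w_j\le w_j'$ for every $j<L$.

For (b), define a single prior as follows. Draw a level uniformly from $\{0,\dots,L-1\}$, then draw the sets for that level, and then draw a state according to (7). The policy $\Pi_j$ reveals the sets if the level is $j$, and otherwise sends one pooled message. Its refinement $\Pi_j'$ also reveals the state when the level is $j$.

Given the pooled message, an allocation $S$ has expected welfare at most $2+2\,\mathbb E|S\cap B|\le3$. Hence, for some $v_j\in[0,3]$,
$$L\,V(\Pi_j)=w_j+(L-1)v_j,\qquad L\,V(\Pi_j')=w_j'+(L-1)v_j .$$
If (b) fails for this prior, then $\beta w_j\le w_j'+3L$ for every $j<L$.

In either case, (12) gives $\beta w_j\le w_{j+1}+3d$ for large $n$. Iterating yields
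$$w_0\le\beta^{-L}(w_L+3dL).$$

*The two ends of the chain.* Suppose the algorithm has efficiency $\alpha$. At level $0$, the set $B$ is an allocation and $\Gamma(n)\ge n^\theta$, so (6) gives $w_0\ge\alpha n^\theta/2$. At level $L$, (6) gives $w_L\le2+2d+c_Ln^\theta$. Therefore
$$\alpha\le2\Lambda^{-L}+O\big(\beta^{-L}dL\,n^{-\theta}\big). \tag{13}$$
Since $\beta>4/5$ and $\rho\ge10$, we have $\beta^{-L}\le n^{1/10}$. As $\theta>1/2$, the error term is $O(n^{-0.15}\log n)$. Also, $\Lambda^{-L}\le\Lambda n^{-\log_\rho\Lambda}$. For any positive $\gamma<\min(\log_\rho\Lambda,\,0.15)$, inequality (13) contradicts $\alpha=n^{-\gamma}$ when $n$ is large. ∎

### C. A Limit for All Local Designs

Exact equilibria may be hard to compute, so Theorem 2 does not apply to them directly. Locality alone, however, imposes the same threshold.

**Theorem 3.** *For every $\beta>\beta^\star$ and $\alpha>0$, there is a problem $G$ with the following property. Every local design for $G$ with efficiency $\alpha$ has $\mathrm{VoI}^-<\beta$ under full revelation of some prior.*

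Thus Theorem 1(a) is optimal within its class, even against designs with nonlinear, agent-specific, or computationally intractable utilities.

*Proof.* Take $\beta\le1$, and choose $F,\sigma,\Lambda$ as in the previous proof. Fix a constant $L\ge1$ with $2\Lambda^{-L}<\alpha$. Use the same construction with $\rho=n$, $|E|=n^{L+13}$, and $w^-$ in place of $w$. Only (11) needs a new argument.

Condition on $B'=B\cup Z_k$, and fix a worst equilibrium $a$ for $P_{j+1,B'}$. Let $S=\{a_1,\dots,a_n\}$. By (8), we have $|S\cap B|\le d-1$ except with probability at most $e^{2-d}$.

In that case, (9) shows that $\widehat f_k$ and $P_{j+1,B'}$ agree on all subsets of $S\cup\{b\}$, for every $b\in E$. By locality, the utilities at $a$ and at every unilateral deviation are unchanged, and so is the expected welfare at $a$. Hence $a$ is an equilibrium for $\widehat f_k$, and
$$w^-(\widehat f_k)\le w^-(P_{j+1,B'}).$$
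In the remaining case, welfare is at most $2+2n$. This proves (11) for large $n$.

If $\mathrm{VoI}^-\ge\beta$ held for all our priors, (13) would follow as before. Since $L$ is constant, this gives $\alpha\le2\Lambda^{-L}+o(1)$, a contradiction for large $n$. ∎

### D. Efficiency / Informing Trade-Off

Random activation wastes welfare even on easy problems. We now show that any algorithm with few evaluations must do so in order to improve on $1-1/e$.

Call $W$ *nearly additive* if $W(b\mid S)\ge(1-2/n)W(\{b\})$ whenever $|S|<n$ and $b\notin S$. For such a function on $G_n$, choosing the $n$ individually best actions gives a fraction $1-2/n$ of the optimum.

**Proposition 1.** *Suppose an algorithm for $G_n$ makes at most $\exp(n^{1/5})$ evaluations and obtains at least $\alpha_0\,\mathrm{OPT}(W)$ for every nearly additive $W$, where $\alpha_0>0$. Then, under full revelation of some prior,*
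$$\mathrm{VoI}\le\frac{1-1/e+o(1)}{\alpha_0}.$$

*Proof.* Let $\varphi(x,y)=n-(n-y)_+e^{-x/n}$. This function is diminishing with increments at most $1$, and
$$\Delta_2\varphi(x,0)=e^{-x/n}\le n(e^{1/n}-1)e^{-x/n}=\Delta_1\varphi(x-1,0).$$
Define $F$ by (5) with $c=1$. Then $F\le d+n$, $F(0,y)=y$ for $y\le n$, and $F(n,0)\le d+(1-1/e)n$.

Apply Lemma 4 with $\sigma=1/2$, $u=0$, and uniformly random disjoint sets satisfying $|B|=n$ and $|B\cup Z_k|=n^4$. The prior mean $P$ is the transform of $S\mapsto|S\cap B|/2$. For $|S|<n$ and $b\notin S$,
$$P(b\mid S)=\frac1n+\frac{4q-2|S|-1}{4q^2}-\frac{|S\cap B|}{2q}+\frac{\mathbf 1[b\in B]}{2}\Big(1-\frac{|S|+1}{q}\Big).$$
Thus $P(\{b\})\ge1/n$ and $P(\{b\})-P(b\mid S)\le2n/q=2/n^2$. So $P$ is nearly additive, and
$$w(P)\ge\alpha_0(1-n^{-2})\,n/2 .$$

Now condition on $B'=B\cup Z_k$. The function $\widehat f_k$ agrees with the transform of $S\mapsto F(|S\cap B'|,0)$ unless $|S|<q$ and $|S\cap B|>d$. By (8) with $\rho=q$, this exception has probability at most $e^{2-d}$ for each fixed $S$. The argument for (11) gives
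$$\mathbb E\,w(\widehat f_k)\le(1-1/e)n+d+3 .$$
Since $\mathrm{OPT}(W_0)\le2$, some choice of the sets has informed welfare at most $(1-1/e)n/2+O(d)$. Dividing by the lower bound on $w(P)$ proves the claim. ∎

The bound is tight as $\alpha_0\to1$. The greedy algorithm obtains a fraction $1-2/n$ of the optimum on nearly additive functions, and it has efficiency $1-1/e$ on $G_n$ [13]. Since $\mathrm{OPT}$ is convex in $W$, its value-of-informing is always at least $1-1/e$.

*Remark (coverage).* For coverage functions, the Poisson rounding of [7] removes the loss entirely, provided agents may randomize and release resources. Let agent $i$ choose a lottery over its actions that contains resource $r$ with probability $x_{ir}$. When $r$ is drawn, the agent keeps it with probability $(1-e^{-x_{ir}})/x_{ir}$. If $v_r$ is the value of resource $r$, expected welfare is
$$\sum_rv_r\big(1-e^{-\sum_ix_{ir}}\big).$$
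This function is smooth and concave in the lotteries, so every equilibrium of the common-interest game maximizes it. The maximum is convex in $v$ and at least $(1-1/e)\mathrm{OPT}$. Hence $\mathrm{VoI}^\pm\ge1$ for this game.

## IV. Conclusion and Future Work

For monotone submodular welfare and decisions based on expected welfare, harm from public information cannot be designed away while keeping a constant efficiency. The optimal value-of-informing is $\beta^\star\approx0.815$, both for local utility designs and for algorithms with polynomially many evaluations, and random activation approaches it.

We have not determined the best efficiency compatible with a given value-of-informing between $1-1/e$ and $\beta^\star$. It also remains open what can be guaranteed when the decision-makers can evaluate the welfare function of each state separately.
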